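\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Po}{\mathrm{Poisson}}

\begin{document}

\title{\textbf{Exact correction factor of FWER for normal statistics whose correlations take finitely many values}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bhandari asked for an explicit correlation correction to the family-wise error rate (FWER) of Bonferroni's procedure for $n$ normal statistics, and asked how much dependence leaves the FWER unchanged. We answer both questions when the off-diagonal correlations lie within $o(1/\log n)$ of a fixed finite subset of $[-1,1)$. The correlations may be large and may be arranged in any pattern. Under the global null, the number of false rejections is asymptotically Poisson with mean $\alpha\theta$. Here $\theta$ is, up to $o(1)$, an average of normal probabilities of bounded dimension, obtained from the correlation matrix by a deterministic construction. The FWER has the same limit as under independence if and only if, after deleting $o(n)$ statistics, the sum of $n^{\rho_{ij}-2}$ over the pairs with non-negligible positive correlation is eventually below $\exp(-K\sqrt{\log n})$ for every $K$. The proofs rest on a geometric theorem which finds latent common factors in every matrix of this kind. An example shows that the criterion can fail when the number of distinct correlations is of order $\log n$.
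\end{abstract}

\section{Introduction}

Bonferroni's procedure controls the FWER under any dependence, but the error rate it attains can be far below the nominal level $\alpha$. For independent normal statistics this rate tends to $1-e^{-\alpha}$. When all correlations exceed a positive constant it tends to zero \citep{DeyB}. \citet{Efron} showed that the root mean square (RMS) of the correlations governs their effect on the bulk of the statistics. \citet{DB} argued that the RMS is the wrong penalty for the FWER, and studied correlations of order $o(1/\log n)$. They left two questions. What is the correction factor when the correlations are not small? And exactly how much dependence is compatible with the limit $1-e^{-\alpha}$?

Sufficient conditions for this limit go back to \citet{Berman}; for recent versions see \citet{Isaev} and \citet{DattaDey}. Beyond conditions of Berman's type, exact limits have been found for models whose latent structure is prescribed. \citet{BK} treat balanced nested models, and show that a constant smaller than one appears in the Poisson intensity in borderline cases. \citet{BoK} treat a class of complete crossed models. \citet{Heiny} study statistics indexed by the pairs from $p$ objects, with correlation $\rho$ between pairs that share an object. They obtain the independence limit when $1-2\rho\gg\log\log p/\sqrt{\log p}$, and conjecture that $1-2\rho\gg1/\log p$ is enough.

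In this paper no latent structure is assumed. We assume only that the correlations are within $o(1/\log n)$ of finitely many well separated values below one. For all such matrices we determine the asymptotic law of the number of false rejections (Theorem~\ref{main}), and we give a necessary and sufficient condition for the independence limit (Theorem~\ref{crit}). As a by-product we find the exact threshold in the model of \citet{Heiny}, which disproves their conjecture.

The main new step is geometric (Theorem~\ref{hubs}). Given any unit vectors with few distinct inner products, we attach to each a short list of points, so that every two vectors are almost orthogonal when seen from a point on both lists. These points act as common factors. Several ingredients come from elsewhere. Truncating the common factors before computing a second moment is the method used for random energy models; see \citet{Kistler}. The word ``hub'' is borrowed from the literature on two-hop covers of graphs \citep{Cohen}. Lemma~\ref{centres} adapts the tree argument of \citet{MS} for stable graphs. The idea that alternating projections must stop at once when inner products are discrete appears, in a model-theoretic setting, in \citet{CH}.

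Section 2 fixes the notation. Section 3 motivates and defines the correction factor. Section 4 contains the theorems and their proofs. Section 5 gives closed forms in examples and shows the limits of the results.

\section{Description of the problem}

Under the global null, $X_1,\dots,X_n$ are jointly normal with mean $0$, variance $1$ and correlation matrix $\Sigma=(\rho_{ij})$. The matrix depends on $n$ and may be singular. We write
$$X_i=\ip{g}{u_i},\qquad \rho_{ij}=\ip{u_i}{u_j},$$
where the $u_i$ are unit vectors and $g$ is a standard normal vector. The $i$th hypothesis is rejected when $X_i>c$. We put $\alpha_n=\Phi(-c)$ and assume $n\alpha_n\to\alpha\in(0,\infty)$. Let
$$V=\#\{i:X_i>c\},\qquad \FWER(\Sigma)=P(V\ge1).$$
Throughout, $\ell=\log n$ and $\lambda=\sqrt{2\ell}$. By Mills' ratio, for large $n$,
\begin{equation}\label{mills}
0\le\lambda-c=O(\log\ell/\lambda),\qquad \phi(c)=O(\lambda/n),\qquad n\Phi(-\lambda)\to0 .
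\end{equation}

Fix $\delta\in(0,1/2]$. Two distinct indices $i,j$ are \emph{linked} if $\rho_{ij}\ge\delta$.

\begin{definition}
We are in the \textbf{finite-valued setup} if for each $n$ there is a set $Q\subset[-1,1]$ such that
\begin{itemize}
\item $Q$ contains $0$ and $1$, and its points are at least $2\delta$ apart;
\item every $\rho_{ij}$ with $i\ne j$ is within $\Delta_n$ of $Q\setminus\{1\}$, where $\Delta_n=o(1/\log n)$.
\end{itemize}
\end{definition}

The set $Q$ may vary with $n$. For large $n$, linked pairs have $\rho_{ij}\le1-\delta$ and all other pairs have $\rho_{ij}\le\Delta_n$. The case $Q=\{0,1\}$ contains the nearly independent setup of \citet{DB}. For a set $I$ of indices, our correlation penalty is
$$\mathcal P(I)=\frac1{n^2}\sum_{i,j\in I\text{ linked}}n^{\rho_{ij}} .$$

\section{Motivation behind the correction factor}

Suppose that the statistics fall into independent blocks of size $d$, with correlation $\rho$ inside each block. Given that $X_i$ is rejected, the standardized common factor of its block is $\sqrt\rho\,\lambda+O(1)$. But the largest of the $n/d$ factors is only about $\sqrt{2\log(n/d)}$. If $d$ is much larger than $n^{1-\rho}$, the mean of $V$ therefore comes from factor values that almost never occur. The correction factor should be the conditional probability, given a rejection, that all the factors involved take values that do occur.

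A general matrix comes with no blocks and no factors. The following definition supplies a substitute.

\begin{definition}
A \emph{system of hubs} is a finite set of vectors $v$ with $|v|\le1$, each with a nonempty set $A_v\subset\{1,\dots,n\}$ of members. If $i\in A_v$, we call $v$ a hub of $i$. The system has \emph{load} at most $r$ if each index has at most $r$ hubs. A hub $v$ \emph{covers} the pair $i,j$ with \emph{tolerance} $\tau\ge0$ if
\begin{equation}\label{thales}
i,j\in A_v\quad\text{and}\quad\ip{u_i-v}{u_j-v}\le\tau .
\end{equation}
A \emph{cover} of $\Sigma$ is a system of hubs that covers every linked pair.
\end{definition}

Condition \eqref{thales} says that subtracting $\ip gv$ from $X_i$ and $X_j$ removes their positive covariance, up to $\tau$.

Call a hub \emph{active} if $|A_v|\ge n^{\delta/4}$ and $|v|\ge\delta/3$. For an active hub $v$ of $i$, put
$$\xi_{iv}=\ip gv-\ip{u_i}vX_i,\qquad
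\gamma_{iv}=\frac{|u_i-v|^2\log n-\log|A_v|}{\sqrt{2\log n}} .$$
The vector $(\xi_{iv})_v$ is centred normal and independent of $X_i$. Its covariances are $\ip v{v'}-\ip{u_i}v\ip{u_i}{v'}$, and its variances are at most $1$. The \textbf{correction factor} is
\begin{equation}\label{theta}
\boxed{\;\theta=\frac1n\sum_{i=1}^n\theta_i,\qquad
\theta_i=P\big(\xi_{iv}\le\gamma_{iv}\text{ for every active hub $v$ of $i$}\big).\;}
\end{equation}
It does not depend on $\alpha$.

Put $L=\ell^{1/6}$. Call $i$ \emph{live} if $\gamma_{iv}\ge-L$ for all its active hubs. Call an active hub $v$ of $i$ \emph{critical} for $i$ if $|\gamma_{iv}|\le L$. If $i$ is not live, then $\theta_i\le\Phi(-L)$. If $i$ is live, then keeping only the critical hubs changes $\theta_i$ by at most $r\Phi(-L)$. Both errors tend to zero when $\log r\le\ell^{1/4}$, as it will be below.

\section{FWER under the finite-valued setup}

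\begin{theorem}\label{main}
There are constants $C$ and $s$, depending only on $\delta$, with the following property. Under the finite-valued setup, for all large $n$, the matrix $\Sigma$ has a cover with load at most $(\log n)^C$ and tolerance $C/\log n$, in which all but $o(n)$ of the live indices have at most $s$ critical hubs. With $\theta$ given by \eqref{theta},
$$d_{TV}\big(V,\Po(\alpha\theta)\big)\to0,\qquad\text{and in particular}\qquad
\FWER(\Sigma)=1-e^{-\alpha\theta}+o(1).$$
\end{theorem}

\begin{theorem}\label{crit}
Under the finite-valued setup, the following are equivalent.
\begin{itemize}
\item[(a)] $\FWER(\Sigma)\to1-e^{-\alpha}$.
\item[(b)] $V$ converges in law to $\Po(\alpha)$.
\item[(c)] There are sets $I$ of $n-o(n)$ indices such that $\log\mathcal P(I)/\sqrt{\log n}\to-\infty$ (with $\log0=-\infty$).
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks.}
\begin{itemize}
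\item The cover is built from $\Sigma$ and $Q$ with polynomially many arithmetic operations. Theorem~\ref{main} then replaces an $n$-dimensional normal probability by an average of normal probabilities of dimension at most $s$.
\item Suppose $\liminf\theta>0$, and let $\alpha_0\in(0,1)$ be the target level. Testing each hypothesis at level $-\log(1-\alpha_0)/(n\theta)$ gives $\FWER\to\alpha_0$ under the global null. To see this, apply Theorem~\ref{main} along subsequences on which $\theta$ converges.
\item By (c), a typical row may contain up to $n^{1-\rho}\exp(-K_n\sqrt{\log n})$ entries equal to $\rho>0$, for any $K_n\to\infty$, whatever their arrangement. The second term of the inclusion--exclusion series already diverges beyond $n^{(1-\rho)/(1+\rho)+o(1)}$ such entries.
\end{itemize}

Both results are derived from the next two theorems. The first is probabilistic and does not need the finite-valued setup. It measures the weak correlations by
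$$\mathcal B=\frac1{n^2}\sum_{i,j:\ 0<\rho_{ij}<\delta}\rho_{ij}\,n^{2\rho_{ij}} .$$

\begin{theorem}\label{poisson}
Suppose that $\rho_{ij}\le1-\delta$ for $i\neq j$, and that $\Sigma$ has a cover with load at most $r\le\exp(\ell^{1/4})$ and tolerance $\tau\le\ell^{-3/4}$. Let $s=s_n\in[1,r]$ be such that all but $o(n)$ live indices have at most $s$ critical hubs; one may always take $s=r$. If $s\mathcal B\ell\to0$, then $d_{TV}(V,\Po(\alpha\theta))\to0$.
\end{theorem}

\begin{theorem}\label{hubs}
There is $C=C(\delta)$ with the following property. Let $Q\subset[-1,1]$ have its points at least $2\delta$ apart. Let $u_1,\dots,u_n$ be unit vectors such that $\ip{u_i}{u_j}$ is within $\Delta$ of $Q$ for all $i,j$. Let $m\ge2$ be an integer with $\Delta+C/m\le\delta^2/16$. Then there is a system of hubs with load at most $m^C$ that covers \emph{every} pair $i\ne j$ with tolerance $4(\Delta+C/m)$. The hubs lie in the convex hull of the $u_i$ and are more than $\delta/2$ apart.
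\end{theorem}

The load in Theorem~\ref{hubs} depends neither on $n$ nor on the dimension. Two known results will be used.

\medskip
\noindent\textbf{Nazarov's inequality} \citep{Nazarov,CCK}. \emph{If $(Y_1,\dots,Y_p)$ is centred normal with all variances at least $\sigma^2>0$, then for all $y\in\mathbb R^p$ and $t>0$,}
$$P(Y_a\le y_a+t\ \forall a)-P(Y_a\le y_a\ \forall a)\le(t/\sigma)\big(\sqrt{2\log p}+2\big).$$

\noindent\textbf{The Stein--Chen equation} \citep[Lemma 1.1.1]{BHJ}. \emph{For $\mu>0$ and $B\subset\{0,1,\dots\}$ there is a function $f$ with $|f|\le1$ such that $\mu f(x+1)-xf(x)=1_B(x)-P(\Po(\mu)\in B)$ for all integers $x\ge0$.}

\subsection*{Proof of Theorem \ref{hubs}}

Let $k=|Q|$, so that $k\le1+1/\delta$. For $\varepsilon\le\delta^2/16$, call a finite subset $\mathcal V$ of the unit ball \emph{$\varepsilon$-regular} if $\ip xy$ is within $\varepsilon$ of $Q$ for all $x,y\in\mathcal V$, including $x=y$. The nearest point of $Q$ is called the \emph{colour} and is written $[x,y]$. Inner products of different colours differ by more than $\delta$. We need two facts.

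\smallskip
\emph{Fact 1.} Write $x\sim y$ if $[x,x]=[x,y]=[y,y]$. This implies $|x-y|\le2\sqrt\varepsilon\le\delta/2$. Conversely, $|x-y|\le\delta/2$ implies $[x,z]=[y,z]$ for all $z\in\mathcal V$, and hence $x\sim y$. So $\sim$ is an equivalence relation, colours depend only on the classes, and inequivalent vectors are more than $\delta/2$ apart. Moreover,
\begin{equation}\label{mono}
[x,y]=[y,y]\quad\Longrightarrow\quad[x,x]\ge[y,y],\ \text{ with equality only if }x\sim y,
\end{equation}
because in this case $0\le|x-y|^2\le[x,x]-[y,y]+4\varepsilon$.

\smallskip
\emph{Fact 2.} Let $y_1,\dots,y_p$ have norms at most $2$, with $|\ip{y_a}{y_b}|\le\delta^2/4$ for $a\ne b$. Suppose that $|z|\le1$ and $|\ip z{y_a}|\ge\delta$ for all $a$. Then $p\le p_0:=\lceil6/\delta^2\rceil$. Indeed, for a suitable choice of signs,
$$\delta^2\le\Big|\frac1p\sum_a\pm y_a\Big|^2\le\frac4p+\frac{\delta^2}4 .$$

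The next lemma provides a substitute for orthogonal projection which takes few values.

\begin{lemma}\label{centres}
Let $\mathcal V$ be $\varepsilon$-regular, with $\varepsilon':=\varepsilon+8p_0/m\le\delta^2/16$. There is an $\varepsilon'$-regular set $\mathcal V'\supset\mathcal V$ with the following property. For every $\mathcal S\subset\mathcal V$ there is a map $w:\mathcal S\to\mathcal V'\cap\operatorname{conv}(\mathcal S)$, taking at most $m^{C_0(\delta)}$ values, such that
$$[x,w(x)]=[w(x),w(x)]\qquad\text{for all }x\in\mathcal S .$$
\end{lemma}

\begin{proof}
Call $x_1,\dots,x_m\in\mathcal V$ a \emph{sunflower} if $[x_a,x_b]$ is the same for all $a\ne b$. Call their mean $\bar x$ its \emph{centre}. Let $\mathcal V'$ consist of $\mathcal V$ and all centres.

Fix a sunflower. Let $z$ be a vector in the unit ball such that each $\ip z{x_a}$ is within $\varepsilon''\le\delta^2/16$ of $Q$. Take a maximal family of disjoint pairs $\{a,b\}$ for which $\ip z{x_a}$ and $\ip z{x_b}$ have different colours. The differences $x_a-x_b$ satisfy the hypotheses of Fact 2, so there are at most $p_0$ such pairs. The remaining $x_a$ all have the same colour with $z$. Hence $\ip z{\bar x}$ is within $\varepsilon''+4p_0/m$ of $Q$. Apply this first to $z\in\mathcal V$, and then to any centre $z$. It follows that $\mathcal V'$ is $\varepsilon'$-regular.

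Now build a tree whose root holds $\mathcal S$. At each nonempty node of depth less than $km$, remove one element, the \emph{pivot}. Distribute the other elements among the children according to their colour with the pivot. A node of depth $d$ is specified by a word $(q_1,\dots,q_d)\in Q^d$. If it holds a vector $x$, and $x_1,\dots,x_d$ are the pivots above it, then
$$[x_a,x_b]=q_a\quad(a<b),\qquad[x_a,x]=q_a .$$
Consider the positions $a$ of a given parity with $q_a\ne q_{a+1}$. The vectors $x_a-x_{a+1}$ satisfy the hypotheses of Fact 2 with $z=x$. So the word of a nonempty node changes letter at most $2p_0$ times. The number of nonempty nodes is therefore at most $(km+1)\,k\,(k^2m+1)^{2p_0}\le m^{C_0}$.

For a pivot $x$, put $w(x)=x$. Every other element lies in a node of depth $km$. Some letter $q$ occurs $m$ times in the word of that node, and the corresponding pivots form a sunflower. Send all elements of the node to its centre $\bar x$. For each such element $x$ we have $[x,\bar x]=q=[\bar x,\bar x]$.
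\end{proof}

\emph{Construction.} Each ordered pair $(i,j)$ with $i\neq j$ carries a \emph{left list}, initially $(u_i)$, and a \emph{right list}, initially $(u_j)$. All pairs are processed together, starting from the $\Delta$-regular set $\{u_1,\dots,u_n\}$.

In a \emph{left step}, each pair designates a vector $y$ from its right list. We group together the pairs that have the same first index $i$, the same left list, and the same colours between $y$ and the entries of that list. We apply Lemma~\ref{centres} to the set of designated vectors of each group. Each pair then appends $y'=w(y)$ to its left list. Since $y'$ is a convex combination of designated vectors of the group,
\begin{equation}\label{proj}
[y,y']=[y',y'],\qquad[z,y']=[z,y]\ \text{ for every earlier entry $z$ of the list receiving }y'.
\end{equation}
A \emph{right step} is the same with the two sides exchanged.

A \emph{phase} consists of $k+1$ alternating steps. Put $x_0=u_i$ and $x_1=u_j$. A left step applied to $x_1$ gives $x_2$, a right step applied to $x_2$ gives $x_3$, and so on up to $x_{k+2}$. Thus even terms belong to the left list and odd terms to the right list. We perform $k^{k+1}+1$ phases, never erasing the lists.

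The number of steps is bounded in terms of $\delta$. So, for large enough $C$, all vectors produced lie in one $(\Delta+C/m)$-regular set. For fixed $i$, a left step multiplies the number of distinct left lists of the pairs $(i,\cdot)$ by at most $k^hm^{C_0}$, where $h$ is the current length of these lists. A right step does not change this number. After enlarging $C$, we get the following bound for each $i$:
\begin{equation}\label{count}
\text{the left lists of $(i,\cdot)$ and the right lists of $(\cdot,i)$ contain at most $m^C$ vectors in all.}
\end{equation}

\emph{Two consecutive phases agree.} Fix $(i,j)$. Let $(x_t)$ and $(x_t')$ be the sequences of two consecutive phases, and put $\nu_t=[x_t,x_t]$ and $\nu_t'=[x_t',x_t']$. Suppose that $t\ge2$ is the first index with $x_t\not\sim x_t'$. When $x_t'$ was created, $x_t$ was already in the same list. So \eqref{proj} gives
$$[x_t,x_t']=[x_t,x_{t-1}']=[x_t,x_{t-1}]=\nu_t ,$$
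and $\nu_t'>\nu_t$ by \eqref{mono}. Thus $(\nu_2,\dots,\nu_{k+2})\in Q^{k+1}$ has increased strictly in lexicographic order. This cannot happen $k^{k+1}$ times in a row. Hence there are two consecutive phases with $x_t\sim x_t'$ for all $t$.

Apply \eqref{proj} in the later of these two phases, with $z$ taken from the earlier one. For $1\le t\le k+1$ we get
\begin{equation}\label{hankel}
[x_t,x_{t+1}]=\nu_{t+1},\qquad
[x_a,x_{t+1}]=[x_a,x_t]\quad\text{for all }0\le a\le k+2\text{ with }a\equiv t+1\ (\mathrm{mod}\ 2).
\end{equation}
The gain from repeating phases is that $a$ may now exceed $t$.

\emph{The sequence stops at once.} By \eqref{mono} we have $\nu_2\ge\dots\ge\nu_{k+2}$. Since $|Q|=k$, two consecutive terms are equal, and the corresponding vectors are equivalent. If $x_{t+1}\sim x_{t+2}$ for some $2\le t\le k$, then \eqref{hankel} gives
$$\nu_t=[x_{t-1},x_t]=[x_{t-1},x_{t+1}]=[x_{t-1},x_{t+2}]=[x_t,x_{t+2}]=[x_t,x_{t+1}]=\nu_{t+1},$$
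so $x_t\sim x_{t+1}$. By descending induction, $x_2\sim x_3$.

\emph{The hubs.} Choose one representative from each class of the vectors produced. Assign to $(i,j)$ the representative $v$ of the common class of $x_2$ and $x_3$, and put $i$ and $j$ in $A_v$. Since $x_2$ is in the left list and $x_3$ is in the right list, \eqref{count} bounds the load by $m^C$. By \eqref{hankel} with $t=1$, we have $[u_i,v]=[u_i,u_j]$ and $[u_j,v]=[v,v]$. Therefore
$$|\ip{u_i-v}{u_j-v}|\le4(\Delta+C/m).$$
Distinct hubs are more than $\delta/2$ apart by Fact 1. \qed

\subsection*{Proof of Theorem \ref{poisson}}

We take $n$ large throughout. A hub that covers a linked pair satisfies $\delta\le\tau+2|v|$, so $|v|\ge\delta/3$. Such a hub is therefore inactive only if $|A_v|<n^{\delta/4}$. We shall often use $\sum_v|A_v|\le rn$.

\begin{lemma}\label{sparse}
Let $K$ be real, and let $S$ be a set of indices with $\gamma_{iv}\ge K$ for every $i\in S$ and every active hub $v$ of $i$. For any $q$, the number of unordered linked pairs in $S$ with $\rho_{ij}\ge q$ is at most
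$$r\,|S|\,n^{1-q}\max\big(n^{-\delta/2},\,n^{\tau}e^{-K\lambda}\big).$$
If $S$ consists of live indices, this number is at most $|S|\,n^{1-q+o(1)}$.
\end{lemma}

\begin{proof}
We may assume $q\le1-\delta$. If $v$ covers such a pair, then
$$|u_i-v|^2+|u_j-v|^2=|u_i-u_j|^2+2\ip{u_i-v}{u_j-v}\le2(1-q+\tau).$$
So one of the two indices, say $i$, has $|u_i-v|^2\le1-q+\tau$. If $v$ is active, then $\gamma_{iv}\ge K$ gives $|A_v|\le n^{1-q+\tau}e^{-K\lambda}$. If not, then $|A_v|<n^{\delta/4}\le n^{1-q-\delta/2}$. Charge the pair to $(i,v)$. There are at most $r|S|$ choices of $(i,v)$, and each is charged at most $|A_v|$ times. For the last claim take $K=-L$.
\end{proof}

\begin{lemma}\label{nondeg}
All but $o(n)$ indices $i$ satisfy $\operatorname{Var}\xi_{iv}\ge\delta^3/36$ for each of their active hubs $v$.
\end{lemma}

\begin{proof}
Put $\hat v=v/|v|$. Two indices with $\ip{u_i}{\hat v}>1-\delta/4$ would have correlation above $1-\delta$, and the same holds for $-\hat v$. So all but two members of $A_v$ have $\operatorname{Var}\xi_{iv}=|v|^2(1-\ip{u_i}{\hat v}^2)\ge\delta^3/36$. There are at most $rn^{1-\delta/4}$ active hubs.
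\end{proof}

\noindent\textbf{Step 1: truncation.} Put $\eta=\ell^{-1/5}$, and define
$$F_i=\{c<X_i\le\lambda\},\qquad G_i^\pm=\{\xi_{iv}\le\gamma_{iv}\pm2\eta\text{ for every active hub $v$ of $i$}\}.$$
The events $G_i^\pm$ are independent of $F_i$, and $nP(F_i)\to\alpha$. Let
$$b_v=\frac\lambda2|v|^2+\frac{\ell-\log|A_v|}\lambda .$$
Then $\gamma_{iv}=b_v-\lambda\ip{u_i}v$. By \eqref{mills}, on $F_i$ we have
\begin{equation}\label{close}
\big|(\ip gv-b_v)-(\xi_{iv}-\gamma_{iv})\big|\le\lambda-c\le\eta .
\end{equation}
Markov's inequality applied to $e^{\lambda\ip gv}$ gives
$$\sum_vP(\ip gv>b_v+\eta)\le\sum_v\frac{|A_v|}n\,e^{-\lambda\eta}\le re^{-\lambda\eta}\to0 .$$
So with probability tending to one, $F_i\cap G_i^+$ occurs for every rejected $i$.

By Lemma~\ref{nondeg} and Nazarov's inequality, all but $o(n)$ indices satisfy
$$P(G_i^+\setminus G_i^-)=O(\eta\,\ell^{1/8})=o(1).$$
Also $P(G_i^-)\le\theta_i\le P(G_i^+)$, and $\theta_i\le\Phi(-L)$ if $i$ is not live. Let $I$ be any set obtained by deleting $o(n)$ elements from the set of live indices, and put
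$$W=\sum_{i\in I}1_{F_i\cap G_i^-}.$$
We conclude that $EW=\alpha\theta+o(1)$. By a union bound, with probability tending to one the rejected indices are exactly those counted by $W$.

\medskip
\noindent\textbf{Step 2: pairs.} Suppose that an active hub $v$ covers the linked pair $i,j$. Then
$$|u_i+u_j-v|^2=2-|v|^2+2\ip{u_i-v}{u_j-v}\le2-|v|^2+2\tau .$$
On $F_i\cap G_i^-\cap F_j$, \eqref{close} gives $\ip g{u_i+u_j-v}\ge2c-b_v+\eta$. The exponential Markov inequality with parameter $\lambda$, together with \eqref{mills}, yields
$$P(F_i\cap G_i^-\cap F_j)\le\frac{\exp(3\ell-2\lambda c+2\tau\ell-\lambda\eta)}{|A_v|}
=\frac{\exp\big(O(\ell^{1/4})-\lambda\eta\big)}{n|A_v|}.$$
Each hub covers at most $|A_v|^2$ ordered pairs. The sum over all these pairs is thus at most $r\exp(O(\ell^{1/4})-\sqrt2\,\ell^{3/10})$, which tends to zero.

Inactive hubs cover at most $rn^{1+\delta/4}$ linked pairs. Each of them has
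$$P(X_i>c,\,X_j>c)\le e^{-c^2/(2-\delta)}\le n^{-1-\delta/2+o(1)} .$$
Hence the expected number of linked pairs counted by $W$ tends to zero.

For an unlinked pair $i\ne j$, write $\rho^+=\max(\rho_{ij},0)$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. Therefore
$$P(X_i>c,\,X_j>c)-\alpha_n^2\le\int_0^{\rho^+}\frac{e^{-c^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt=O\big(\rho^+n^{2\rho^+}\ell/n^2\big).$$
So, for any set $D$ of ordered unlinked pairs,
\begin{equation}\label{unlinked}
\sum_{(i,j)\in D}P(X_i>c,\,X_j>c)\le|D|\,\alpha_n^2+O(\mathcal B\ell).
\end{equation}
In particular, $EW^2=O(1)$.

Let $\Omega$ be the event that the rejected indices are exactly those counted by $W$ and that no two of them are linked. We have shown that $P(\Omega)\to1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ui}
E[W1_{\Omega^c}]\to0 .
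\end{equation}

\medskip
\noindent\textbf{Step 3: choice of $I$.} By Lemma~\ref{sparse}, there are at most $n^{2-\delta+o(1)}$ linked pairs of live indices. The entries of a positive semidefinite matrix have a nonnegative sum. Hence
$$\frac1{n^2}\sum_{i,j\text{ live}}|\rho_{ij}|\le\frac2{n^2}\sum_{i,j\text{ live}}\rho_{ij}^+\le2(\mathcal B+n^{-\delta/2}).$$
Choose $\beta=\beta_n$ with $\mathcal B+n^{-\delta/2}=o(\beta)$ and $s\beta\ell\to0$. By Markov's inequality we can choose $I$ so that each $i\in I$ has at most $s$ critical hubs and satisfies $\sum_{j\in I}|\rho_{ij}|\le n\beta$. The eigenvalues of $\sum_{j\in I}u_ju_j^T$ are then at most $n\beta$.

For $i\in I$, let $\Pi_i$ be the orthogonal projection onto the span of $u_i$ and its critical hubs. Then $\sum_{j\in I}|\Pi_iu_j|^2\le(s+1)n\beta$. Put $\zeta=\sqrt{s\beta\ell}$ and
$$J_i=\{j\in I:\ |\rho_{ij}|+|\Pi_iu_j|^2>\zeta/\ell\}.$$
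Then $|J_i|\le3\zeta n=o(n)$. The set $J_i$ contains $i$ and every index in $I$ that is linked to $i$.

\medskip
\noindent\textbf{Step 4: the Poisson identity.} For $i\in I$, let $V_i$ count the rejected $j\in I\setminus\{i\}$ that are not linked to $i$. On $\Omega\cap F_i\cap G_i^-$ we have $W=1+V_i$. Define $G_i^*$ like $G_i^-$, but using only the critical hubs. Then $P(G_i^*\setminus G_i^-)\le r\Phi(-L+2\eta)\to0$. By \eqref{ui}, uniformly over functions with $|f|\le1$,
\begin{equation}\label{stein}
E[Wf(W)]=\sum_{i\in I}E\big[1_{F_i\cap G_i^*}\,f(1+V_i)\big]+o(1).
\end{equation}

Let $g'$ be an independent copy of $g$. Put
$$\tilde g=g-\Pi_ig+\Pi_ig',\qquad \tilde V_i=\#\{j\in I:\ip{\tilde g}{u_j}>c\}.$$
The vector $\tilde g$ is standard normal and is independent of $\Pi_ig$, hence of $F_i\cap G_i^*$. We claim that
\begin{equation}\label{couple}
\sum_{i\in I}P\big(F_i\cap\{V_i\ne\tilde V_i\}\big)\to0 .
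\end{equation}

By \eqref{unlinked} and $|J_i|=o(n)$, the events in which some $j\in J_i$ is counted by $V_i$ or by $\tilde V_i$ contribute $o(1)$ to this sum.

Now fix $j\in I\setminus J_i$ and condition on $X_i=x\in(c,\lambda]$. Let $Y=\ip{g-\Pi_ig}{u_j}$. Each of $X_j$ and $\ip{\tilde g}{u_j}$ has the form $Y+U$, with $U$ normal and independent of $Y$. In both cases $|E(cU)|\le2\zeta$ and $\operatorname{Var}(cU)\le2\zeta$. Since $\operatorname{Var}Y\in[1/2,1]$, the density of $Y$ at $y$ is at most $\sqrt2\,\phi(y)\le\sqrt2\,\phi(c)e^{c|y-c|}$. Hence, uniformly in $i,j,x$,
$$P\big(1_{Y+U>c}\ne1_{Y>c}\big)\le2\sqrt2\;\frac{\phi(c)}c\;E\big[c|U|e^{c|U|}\big]=o(1/n).$$
Summing over $j$ proves \eqref{couple}.

By Step 1, the law of $\tilde V_i$ is within $o(1)$ of that of $W$ in total variation. So \eqref{stein} and \eqref{couple} give
$$E[Wf(W)]=\alpha\theta\,Ef(W+1)+o(1),$$
uniformly over $|f|\le1$. The Stein--Chen equation yields $d_{TV}(W,\Po(\alpha\theta))\to0$. (If $\theta=0$, use $EW=o(1)$ instead.) Since $P(V\ne W)\to0$, the proof is complete. \qed

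\subsection*{Proof of Theorem \ref{main}}

Apply Theorem~\ref{hubs} with $m=\lceil\ell\rceil$. This gives a cover with load at most $r=\ell^{O(1)}$ and tolerance $O(1/\ell)$. Also $\mathcal B\le\Delta_nn^{2\Delta_n}=o(1/\ell)$. By Theorem~\ref{poisson}, it remains to bound the number of critical hubs by a constant.

For this we apply Theorem~\ref{hubs} a second time, with $m$ depending only on $\delta$. We obtain a system of \emph{coarse} hubs that covers every pair with tolerance $\delta^2/20$ and has load at most $s=s(\delta)$.

Fix an active hub $v$ of the first cover. Let $S$ be the set of live $i\in A_v$ such that $v$ is critical for $i$ and no coarse hub of $i$ is within $\delta/4$ of $v$. We claim that, for large $n$ and all such $v$,
\begin{equation}\label{fewS}
|S|\le|A_v|/(r\ell).
\end{equation}
This suffices. Summing over $v$ shows that, for all but $n/\ell$ live indices $i$, each critical hub of $i$ is within $\delta/4$ of a coarse hub of $i$. Since hubs of the first cover are more than $\delta/2$ apart, such an index has at most $s$ critical hubs.

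Suppose that \eqref{fewS} fails along a subsequence. Write $|A_v|=n^a$, where $a\ge\delta/4$. By criticality, $|u_i-v|^2=a+o(1)$ uniformly over $i\in S$. Hence
$$\ip{u_i-v}{u_j-v}=\rho_{ij}-(1-a)+o(1),\qquad i,j\in S .$$
Let $S'\subset S$ have $|S'|\ge|S|/(2s^2)$, so that $|S'|=n^{a-o(1)}$. Write $\bar u_{S'}$ for the mean of the $u_i$ over $S'$. Fix $\kappa>0$. In the finite-valued setup, distinct indices with $\rho_{ij}\ge1-a+\kappa$ are linked. By Lemma~\ref{sparse}, they form a fraction at most $n^{-\kappa+o(1)}$ of the pairs in $S'$. Averaging the last display therefore gives $|\bar u_{S'}-v|^2\le\kappa+o(1)$. As $\kappa$ is arbitrary,
\begin{equation}\label{means}
|\bar u_{S'}-v|\to0\qquad\text{uniformly over such }S' .
\end{equation}

Each $i\in S$ has a coarse hub $w(i)$ that covers $i,j$ for all $j$ in some set $S_i\subset S$ with $|S_i|\ge|S|/(2s)$. At most $2s^2$ coarse hubs have that many members in $S$. So $w(i)$ is the same hub $w$ for all $i$ in a set $S'$ with $|S'|\ge|S|/(2s^2)$. Average the inequality $\ip{u_i-w}{u_j-w}\le\delta^2/20$ first over $j\in S_i$ and then over $i\in S'$. By \eqref{means},
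$$|v-w|^2\le\delta^2/20+o(1)<(\delta/4)^2 .$$
This contradicts the definition of $S$. \qed

\subsection*{Proof of Theorem \ref{crit}}

Use the cover of Theorem~\ref{main}. By that theorem, both (a) and (b) are equivalent to $\theta\to1$.

\emph{Suppose that $\theta\to1$.} If $i$ satisfies the conclusion of Lemma~\ref{nondeg} and $\gamma_{iv}\le K$ for some active $v$, then $\theta_i$ is bounded away from $1$ in terms of $K$ and $\delta$. By a diagonal argument there is $K_n\to\infty$ such that
$$I=\{i:\ \gamma_{iv}\ge K_n\text{ for every active hub $v$ of $i$}\}$$
has $n-o(n)$ elements. Apply Lemma~\ref{sparse} with $q-\Delta_n$ in place of $q$, for each $q\in Q\cap(0,1)$. Since $n^{\tau+2\Delta_n}=O(1)$, we get
$$\mathcal P(I)=O\big(r\max(n^{-\delta/2},e^{-K_n\lambda})\big).$$
As $\log r=o(\lambda)$, this is (c).

\emph{Suppose that (c) holds.} By Markov's inequality, after deleting $o(n)$ more indices from $I$, there is $K_n\to\infty$ with
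\begin{equation}\label{rows}
\sum_{j\in I\text{ linked to }i}n^{\rho_{ij}}\le ne^{-K_n\lambda}\qquad\text{for every }i\in I .
\end{equation}
Fix $K>0$. For an active hub $v$, let $S=\{i\in A_v\cap I:\gamma_{iv}\le K\}$. We claim that $|S|\le|A_v|/(r\ell)$ for large $n$ and all $v$.

Suppose not. Every $i\in S$ satisfies
$$|u_i-v|^2\le d:=(\log|A_v|+K\lambda)/\ell\le1+o(1).$$
The mean minimizes the mean squared distance, so $|\bar u_S|^2\ge1-d$. Also $2\ip{u_i}v\ge|v|^2-o(1)$ on $S$, so $|\bar u_S|\ge\delta/7$. The average of $\rho_{ij}$ over distinct $i,j\in S$ is at least $|\bar u_S|^2-2/|S|$. By Jensen's inequality, the average $M$ of $n^{\rho_{ij}}$ over these pairs satisfies
$$M\ge(1-o(1))\max\big(n^{\delta^2/49},\ ne^{-K\lambda}/|A_v|\big).$$
On the other hand, unlinked pairs contribute at most $n^{\Delta_n}\le2$ to $M$. By \eqref{rows}, linked pairs contribute at most $2r\ell\,ne^{-K_n\lambda}/|A_v|$. Both contributions are $o(M)$, which is a contradiction.

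Summing over $v$, we find that all but $o(n)$ indices have $\gamma_{iv}>K$ for every active hub. All but $o(n)$ of these have at most $s$ critical hubs. Hence $\liminf\theta\ge1-s\Phi(-K)$. Let $K\to\infty$. \qed

\section{Examples}

\noindent\textbf{Random effects with an arbitrary layout.} Let $X_i=\sum_{e\in S_i}\sqrt{a_e}\,Y_e$, where the $Y_e$ are independent $N(0,1)$ variables and the sets $S_i$ have bounded size. Write
$$a(S)=\sum_{e\in S}a_e,\qquad d(S)=\#\{j:S\subset S_j\}.$$
Assume that $a(S_i)=1$, and that $a(S_i\cap S_j)\in\{0\}\cup[\delta,1-\delta]$ for $i\ne j$. No balance is required.

Call $S$ \emph{shared} if $S=S_i\cap S_j$ for some linked pair. Each shared set gives a hub, corresponding to $\sum_{e\in S}\sqrt{a_e}Y_e$, with the $d(S)$ indices above as members. This cover has bounded load and tolerance $0$, so Theorem~\ref{poisson} applies. The thresholds of the inactive hubs tend to infinity. So, up to $o(1)$,
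\begin{equation}\label{design}
\theta_i=P\Big(\xi_S\le\frac{(1-a(S))\log n-\log d(S)}{\sqrt{2\log n}}\ \text{ for all shared }S\subset S_i\Big),
\end{equation}
where $(\xi_S)$ is centred normal with $\operatorname{Cov}(\xi_S,\xi_{S'})=a(S\cap S')-a(S)a(S')$.

\medskip
\noindent\textbf{Blocks and pairs.} Let $\rho=\rho_p\in[\delta,1-\delta]$, and suppose that $(1-2\rho)\sqrt{\log p}\to t\in[-\infty,\infty]$.

First take $p$ independent equicorrelated blocks of size $p$, as in Section 3 of \citet{DB}. Then \eqref{design} gives $\theta\to\Phi(t)$. For fixed $\rho$, the limiting FWER is $1-e^{-\alpha}$ if $\rho<1/2$, is $1-e^{-\alpha/2}$ if $\rho=1/2$, and is $0$ if $\rho>1/2$. This agrees with \citet{BK}. It also shows that the asymptotic bound $\alpha(1-\rho)$, stated by \citet{DB} for this example, fails when $\rho<1/2$ and $\alpha$ is small. Their conclusion about the RMS remains valid.

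Next take the model of \citet{Heiny},
$$X_{ab}=\sqrt\rho\,(Y_a+Y_b)+\sqrt{1-2\rho}\;Y_{ab},\qquad1\le a<b\le p,\quad\rho\le1/2 .$$
Each statistic has two shared sets. The two variables $\xi$ have variance $\rho(1-\rho)$ and covariance $-\rho^2$, and their common threshold tends to $t/2$. Hence $\theta\to2\Phi(t)-1$. For $\rho\ge\delta$, the independence limit therefore holds exactly when $(1-2\rho)\sqrt{\log p}\to\infty$. This removes the factor $\log\log p$ from their Theorem 2.1. The choice $1-2\rho=(\log p)^{-3/4}$ gives $\FWER\to0$, which disproves the conjecture in their Remark 3.2.

\begin{table}[ht]
\centering
\caption{Limiting FWER for $\alpha=0.05$, computed from the formulas above}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$t$ & Blocks & Pairs & Independence\\
\hline
0 & 0.0247 & 0 & 0.0488\\
0.5 & 0.0340 & 0.0190 & 0.0488\\
1 & 0.0412 & 0.0336 & 0.0488\\
2 & 0.0477 & 0.0466 & 0.0488\\
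\hline
\end{tabular}
\end{table}

In both models, each row of $\Sigma$ has of the order of $\sqrt n$ entries equal to $\rho$. The two models reach the independence limit together, as Theorem~\ref{crit} requires, but their correction factors differ.

\medskip
\noindent\textbf{Finiteness cannot be dropped from Theorem \ref{crit}.} Let $N\to\infty$, and put
$$X_{b\sigma h}=\frac1{\sqrt2}Y_b+\frac1{2\sqrt N}\sum_{l=1}^N\sigma_lY_{bl}+\frac12Y_{b\sigma h},$$
with all the $Y$'s independent $N(0,1)$. Here $b\le\lceil e^{1.14N}\rceil$, $\sigma\in\{-1,1\}^N$ and $h\le\lceil e^{0.86N}2^{-N}\rceil$. Then $\log n=2N+o(1)$. The nonzero off-diagonal correlations take $N+1$ values in $[1/4,3/4]$. With $\delta=1/4$ and $I$ the set of all indices,
$$\mathcal P(I)\le\exp\big\{N(-1.14+1+\log\cosh\tfrac12+o(1))\big\}\le e^{-0.01N}$$
for large $N$. So (c) holds.

Nevertheless $\FWER\to0$. Fix a small $\kappa>0$, and let
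$$E_b=\Big\{Y_b^2\ge(2-\kappa)N,\ \ \sum_lY_{bl}^2\ge(2-\kappa)N\Big\}.$$
Condition on $X_{b\sigma h}=x\in(c,\lambda]$. Then $Y_b$ has mean $(1+o(1))\sqrt{2N}$, each $Y_{bl}$ has mean $\sigma_l+o(1)$, and the covariance matrix changes by rank one. So $E_b$ has conditional probability tending to one. It follows that the expected number of rejections in blocks where $E_b$ fails is $o(1)$. Unconditionally, the normal and chi-squared Chernoff bounds give
$$P(E_b)\le\exp\big\{-N\big(1+\tfrac12(1-\log2)-O(\kappa)\big)\big\}\le e^{-1.15N}.$$
So with probability tending to one no $E_b$ occurs, and there is no rejection.

\medskip
Two questions remain outside these results. We have given no rate of convergence, and the scale $\sqrt{\log n}$ in \eqref{theta} suggests that convergence is slow in borderline cases. Also, when $\theta\to0$ our theorem shows that Bonferroni's FWER vanishes, but it does not locate the lower cutoff that would restore the nominal level.

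\begin{thebibliography}{99}\small

\bibitem[Barbour et~al.(1992)]{BHJ} Barbour, A.~D., Holst, L. and Janson, S. (1992). \emph{Poisson Approximation}. Oxford University Press.

\bibitem[Berman(1964)]{Berman} Berman, S.~M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

\bibitem[Bolthausen and Kistler(2009)]{BoK} Bolthausen, E. and Kistler, N. (2009). On a nonhierarchical version of the generalized random energy model, II: ultrametricity. \emph{Stochastic Process. Appl.} 119, 2357--2386.

\bibitem[Bovier and Kurkova(2004)]{BK} Bovier, A. and Kurkova, I. (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40, 439--480.

\bibitem[Chernozhukov et~al.(2017)]{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

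\bibitem[Chevalier and Hrushovski(2021)]{CH} Chevalier, A. and Hrushovski, E. (2021). Piecewise interpretable Hilbert spaces. arXiv preprint.

\bibitem[Cohen et~al.(2003)]{Cohen} Cohen, E., Halperin, E., Kaplan, H. and Zwick, U. (2003). Reachability and distance queries via 2-hop labels. \emph{SIAM J. Comput.} 32, 1338--1355.

\bibitem[Das and Bhandari(2023)]{DB} Das, N. and Bhandari, S.~K. (2023). Correction factor of FWER for normal distribution in nearly independent setup. arXiv preprint. See also \emph{Statist. Probab. Lett.} 219 (2025), 110340; our references are to the preprint.

\bibitem[Datta and Dey(2026)]{DattaDey} Datta, S. and Dey, M. (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.

\bibitem[Dey and Bhandari(2023)]{DeyB} Dey, M. and Bhandari, S.~K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} 193, 109700.

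\bibitem[Efron(2007)]{Efron} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

\bibitem[Heiny et~al.(2026)]{Heiny} Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

\bibitem[Isaev et~al.(2021)]{Isaev} Isaev, M., Rodionov, I., Zhang, R.-R. and Zhukovskii, M. (2021). Extremal independence in discrete random systems. arXiv:2105.04917.

\bibitem[Kistler(2014)]{Kistler} Kistler, N. (2014). Derrida's random energy models. From spin glasses to the extremes of correlated random fields. arXiv:1412.0958.

\bibitem[Malliaris and Shelah(2014)]{MS} Malliaris, M. and Shelah, S. (2014). Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.} 366, 1551--1585.

\bibitem[Nazarov(2003)]{Nazarov} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

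\end{thebibliography}

\end{document}
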